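# The Memory Needed in Lasso Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games on finite graphs that end when a vertex is repeated. The winner is determined either by the resulting cycle (*loop semantics*) or by the whole play (*lasso semantics*). Żyndul proved that, on $n$ vertices, $2^n$ memory states suffice for lasso mean-payoff games and $(k+1)^n$ suffice for mod-$k$ games. The corresponding lower bounds were $2^{(n-1)/4}$ and $2^{\Omega(n/k)}$. We show how far the upper bounds can be lowered. For lasso mean-payoff games, the worst-case number of states lies between $2^{n-3}$ and $2^{n-2}$, and it is still $2^{n-o(n)}$ for weights $\pm1$. For mod-$k$ games with fixed $k\ge2$, it is $2^{n-o(n)}$ in lasso semantics. In loop semantics it is at least $2^{n-o(n)}$ for every fixed $k\geq 2$, and at least $\gamma_k^{\,n-o(n)}$ for every fixed $k\ge4$, where $\gamma_k\sim k/e$ as $k\to\infty$. Thus the base $k+1$ can be replaced by $2$ in one semantics, but is optimal up to a constant factor in the other.

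## 1 Introduction

In a first-cycle game, two players move a token through a graph until it returns to a vertex. Aminof and Rubin [1] studied these games when the winner depends on the cycle alone. They observed that $(n-1)!$ memory states always suffice on $n$ vertices, and they gave games on $3r+1$ vertices that need $r!$ states.

Żyndul [6] introduced the lasso semantics, in which the path leading to the cycle also counts, and proved singly exponential memory bounds for two natural objectives. For lasso mean-payoff games the bounds are $2^{(n-1)/4}$ and $2^n$. For mod-$k$ games, where Eve wants a length divisible by $k$, they are $2^{\Omega(n/k)}$ and $(k+1)^n$ in both semantics. These results leave the base of the exponential open. For mod-$k$ games the two bounds even move in opposite directions as $k$ grows. We know of no later improvement.

**Our results.** For **lasso mean-payoff games** we determine the worst-case memory to within one bit. We construct an arena with weights of absolute value at most $n^2$ in which Eve needs $2^{n-3}$ states, although she owns a single vertex. With weights $\pm1$, she may still need $2^{n-o(n)}$ states.

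For **mod-$k$ games**, with $k$ fixed, the answer depends on the semantics. In lasso semantics the base is exactly $2$. In loop semantics it is at least $2$, and for $k\ge4$ it is at least
$$\gamma_k=\big((k-2)!\big)^{1/(k+2\lceil\log_2(k-2)\rceil)},\qquad\text{where }\gamma_k=k/e-O(\log^2k)\text{ as }k\to\infty .$$
For $k\ge12$, the loop semantics therefore requires exponentially more memory than the lasso semantics. For mean payoff the situation is the reverse, since loop games are positional [2].

| Game | Lower bound in [6] | Lower bound here | Upper bound |
|---|---|---|---|
| mean-payoff, lasso | $2^{(n-1)/4}$ | $2^{n-3}$ | $2^{n-2}$ |
| mod-$k$, lasso | $2^{\Omega(n/k)}$ | $2^{n-o(n)}$ | $2^{n-2}$ |
| mod-$k$, loop | $2^{\Omega(n/k)}$ | $2^{n-o(n)}$, and $\gamma_k^{\,n-o(n)}$ for $k\ge4$ | $(k+1)^n$ [6] |

We do not determine the exact base in loop semantics. A factor of $e+o(1)$ remains for large $k$, and for $k=2$ the base lies between $2$ and $3$.

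**Techniques.** The lower bounds of [6] spend several vertices on each stored bit. To reach the right base, almost every vertex must store information, and only $o(n)$ vertices may be used to read it.

For mean payoff, we make Eve name a vertex that Adam has not visited. This is a form of the missing item problem [5], and our fooling argument follows the one used by Garg and Schneider for mirror games [3, Lemma 13].

For mod-$k$ games, a player who moves freely among visited vertices can usually close a winning cycle, so storage is harder to arrange. We let Adam choose a permutation, as in [1], and force Eve to record it in blocks of logarithmic size. Testing a vertex by jumping back to it is a standard device from reductions for geography [4], also used in [1, 6].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. An *arena* is a finite edge-labelled directed graph $(V,E)$ without dead ends. It has an initial vertex $v_0$, and each vertex belongs to Eve or to Adam. The owner of the current vertex chooses the next edge. A play ends at the first repetition of a vertex, and its *loop* is the part between the two occurrences.

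In a *lasso mean-payoff game* the labels are integers. Eve maximises, and Adam minimises, the mean of all labels of the play. In a *mod-$k$ game* Eve wins if $k$ divides the length of the loop (loop semantics) or of the play (lasso semantics). A player *wins from* a history if they have a winning strategy for the rest of the play.

We use the memory model of [6]. A memory structure has a set $M$ of states, an initial state, and an update function $E\times M\to M$. A strategy using it chooses an edge as a function of the current vertex and state.

Let $\mathrm{mem}_{\mathrm{MP}}(n)$ be the least number such that, in every lasso mean-payoff game on $n$ vertices, both players have strategies with that many states that are optimal from $v_0$. Define $\mathrm{mem}^{\mathrm{lasso}}_k(n)$ and $\mathrm{mem}^{\mathrm{loop}}_k(n)$ similarly, for a winning strategy of the winner of a mod-$k$ game. These functions are non-decreasing, since we can add unreachable vertices.

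We use two results from [6, Section 6].

* In lasso mean-payoff games, both players have optimal strategies that depend only on the current vertex and the set of visited vertices. This is proved by applying positional determinacy [2] to the product of the arena with the power set of $V$.
* $\mathrm{mem}^{\mathrm{loop}}_k(n)\le(k+1)^n$.

The upper bounds that we need in lasso semantics follow easily.

**Proposition 1.** *For $n,k\ge2$, both $\mathrm{mem}_{\mathrm{MP}}(n)$ and $\mathrm{mem}^{\mathrm{lasso}}_k(n)$ are at most $2^{n-2}$.*

*Proof.* Let $v$ be the current vertex and $U$ the set of visited vertices. In a mod-$k$ game, the play so far has length $|U|-1$. Backward induction on pairs $(v,U)$ therefore gives winning strategies in lasso semantics that depend only on $(v,U)$. For mean payoff, such strategies exist by the result quoted above.

At $v_0$ we have $U=\{v_0\}$. At any other $v$, the set $U$ contains $v_0$ and $v$, so it has at most $2^{n-2}$ possible values. Number these values separately for each $v$, and store the number. The update function sees the edge $(u,v)$, so it can decode $U$ at $u$ and encode $U\cup\{v\}$ at $v$. ∎

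## 3 Mean-Payoff

**Theorem 2.** *For every $n\ge4$,*
$$2^{n-3}\le\mathrm{mem}_{\mathrm{MP}}(n)\le2^{n-2}.$$
*The lower bound holds for Eve on an arena in which she owns one vertex and all weights have absolute value at most $n^2$.*

*Proof.* The upper bound is Proposition 1. For the lower bound, let $N=n-3$ and $D=N+1$. The vertices are $s,h,q$ and those of $X=\{x_1,\dots,x_N\}$. The play starts at $s$, and Eve owns only $q$. The edges are as follows.

| Edge | Weight |
|---|---|
| $s\to x_j$ | $Dj+N$ |
| $s\to h$ | $D^2+N$ |
| $x_i\to x_j$ for $i<j$ | $D(j-i)+1$ |
| $x_i\to h$ and $x_i\to q$ | $D(D-i)+1$ |
| $h\to x_j$ | $Dj-D^2-N$ |
| $h\to q$ | $-N$ |
| $q\to s$ | $-D^2-N$ |
| $q\to x_j$ | $-D^2-N-1$ |

Intuitively, Adam passes through $X$ twice, once before $h$ and once after it. Eve must then move to a vertex of $X$ that he has missed, or declare that there is none by moving to $s$. Say that Eve *wins* a play if its sum, and hence its mean, is non-negative.

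**Claim 3.** *Eve wins from $s$. Suppose that the token reaches $q$ after visiting $h$, and let $U$ be the set of visited vertices of $X$. If $U=X$, her only winning move is to $s$. Otherwise, her winning moves are exactly those to $X\setminus U$.*

*Proof of claim.* Put $\varphi(x_j)=Dj$ and $\varphi(h)=\varphi(q)=D^2$. Until the token leaves $q$, the sum on arrival at a vertex $v$ is
$$\varphi(v)+c+\delta .$$
Here $c$ counts the edges taken from vertices of $X$, and $\delta$ is $N$ until the token leaves $h$ and $0$ afterwards. This follows by induction from the table. In particular, Eve wins every play that ends before reaching $q$. On arrival at $q$ we have $c=|U|$.

If $h$ is unvisited at that point, the move to $s$ ends the play with sum $|U|\ge0$.

Suppose that $h$ has been visited. The move to $s$ ends the play with sum $|U|-N$, which is non-negative exactly when $U=X$. A move to $x_j$ brings the sum to $|U|-N-1<0$. If $x_j\in U$, the play ends and Eve loses. If $x_j\notin U$, at least one more edge is taken. All further edges start in $X$, because $h$ and $q$ have been visited. Each has weight at least $N+2$, so Eve wins. ∎

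By the claim, every optimal strategy $\sigma$ of Eve guarantees a non-negative sum. For $S\subseteq X$, consider the history that goes from $s$ through $S$, in increasing order, to $h$. Suppose that two different sets $S,S'$ lead to the same memory state at $h$.

In both plays, let Adam continue through $X\setminus(S\cup S')$, in increasing order, to $q$. No vertex is repeated and the same edges are used, so $\sigma$ makes the same move at $q$. The unvisited part of $X$ is $S'\setminus S$ in one play and $S\setminus S'$ in the other. These sets are disjoint and not both empty. By Claim 3, no move wins in both plays, a contradiction. Hence $\sigma$ has at least $2^N$ states. ∎

Exchanging the players and negating the weights gives the same lower bound for Adam.

## 4 Mod-$k$ Objective

Fix $k\ge2$. Unless stated otherwise, constants in asymptotic notation may depend on $k$.

### 4.1 Nodes and tests

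The *time* is the number of edges traversed so far, taken modulo $k$. Most vertices of our arenas are assigned a *level* in $\mathbb Z_k$. An arrival at such a vertex is *on schedule* if the time equals its level. The initial vertex $s$ has level $0$, and an edge into $s$ is called a *stop edge*. Two facts are immediate.

* **(F1)** A stop edge ends the play, and the loop is then the whole play. In both semantics, Eve wins exactly when the edge is taken at time $-1$.
* **(F2)** Suppose that the play ends at a vertex at which both arrivals were on schedule. In loop semantics Eve wins. In lasso semantics she wins exactly when the vertex has level $0$.

A *node* with *entry level* $a$ and *exit level* $b$ is a shortest directed path with the following two properties. Its vertices have consecutive levels $a,a+1,\dots,b$. It has two consecutive inner vertices of levels $-1$ and $0$, called the *guard* and the *mark*. A node has at most $2k+2$ vertices.

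The guard belongs to Adam, the mark belongs to Eve, and each has a stop edge. The last vertex belongs to the *owner* of the node and carries the node's outgoing edges. The remaining vertices have only their edge on the path. Unless stated otherwise, the entry level is $0$, the exit level is $-1$, and edges into a node lead to its first vertex.

If an unvisited node is entered off schedule, Adam wins by stopping at the guard. If it is entered on schedule, each of the two stop edges loses for the player who takes it. We disregard these losing moves from now on, and regard the node as traversed to its last vertex.

For a set $Q$ of nodes we define two *tests*.

* $T_\forall(Q)$ is a node of Adam with exit level $-2$ and edges to the marks of the nodes in $Q$.
* $T_\exists(Q)$ is a node of Eve with exit level $-1$ and edges to the guards of the nodes in $Q$.

If $Q$ is empty, we put into it a fresh node that has no other incoming edge and whose last vertex has a stop edge.

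**Lemma 4.** *Suppose that the token reaches the last vertex of a test on schedule, and that each node of $Q$ is either unvisited or has been traversed on schedule.*

1. *In both semantics, Adam wins from $T_\forall(Q)$ if and only if some node of $Q$ has been visited.*
2. *In lasso semantics, Eve wins from $T_\exists(Q)$ if and only if some node of $Q$ has been visited.*

*Proof.* From $T_\forall(Q)$ the token reaches a mark at time $-1$. If the mark was visited, this happened at time $0$. The loop and the lasso then both have length $-1$ modulo $k$, and Adam wins. Otherwise Eve stops and wins by (F1).

From $T_\exists(Q)$ the token reaches a guard at time $0$. If the guard was visited, Eve wins in lasso semantics. Otherwise Adam stops and wins by (F1). ∎

### 4.2 Dictating a permutation

Our two main constructions share a frame, which depends on an integer $m\ge1$ and a finite non-empty set $\mathcal Y$. Below, $t$ and $i$ range over $[m]$ and $y$ ranges over $\mathcal Y$.

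Adam owns nodes $b_0,p_t,a_i,b_i,w_y$, and Eve owns nodes $q_t,u_i$. The initial vertex $s$ is the first vertex of $b_0$. Let $F=T_\forall(\{q_1,\dots,q_m\})$. The edges are:

* from each of $b_0,\dots,b_m$ to every $p_t$ and every $q_t$;
* from each of $b_1,\dots,b_m$ to $F$;
* from each $p_t$ to every $a_i$;
* from each $q_t$ to every $u_i$ and to $T_\forall(\{p_t\})$;
* from each $u_i$ to every $w_y$.

Each construction adds a *block* between $a_i$ and $b_i$ for every $i$, and a reading gadget after the nodes $w_y$.

The play begins with a sequence of *rounds*. In a round, Adam chooses a command $p_t$ and a node $a_i$, and the token crosses block $i$ to reach $b_i$. The round is *regular* if only vertices of block $i$ are visited between $a_i$ and $b_i$, and every arrival at a vertex with a level is on schedule.

After a regular round, the block *stores* either one pair in $[m]\times\mathcal Y$ or nothing, as specified by the construction. An unused block stores nothing. We require three properties, after any sequence of regular rounds.

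* **(W1)** When an unused block is entered from $a_i$, for every $t$ Eve can force either a win or a regular round after which the block stores $(t,y)$ for some $y$.
* **(W2)** In the same situation, for every $y$ Adam can force either a win or a regular round after which the block stores nothing or stores $(t,y)$ for some $t$.
* **(R)** If the play continues through $q_t,u_i,w_y$, then Eve wins from there if and only if block $i$ stores $(t,y)$.

**Lemma 5.** *In either semantics, if (W1), (W2) and (R) hold, then Eve wins, and each of her winning strategies has at least $m!\,|\mathcal Y|^m$ memory states.*

*Proof.* In a round with command $p_t$, Eve uses (W1) for $t$. Adam loses by (F2) if he repeats a node $p_t$ or $a_i$. He loses by Lemma 4 if he enters $F$. So he eventually enters some $q_t$. If $p_t$ is unvisited, Eve wins in $T_\forall(\{p_t\})$. Otherwise some block $i$ stores a pair $(t,y)$, and she wins by moving to $u_i$ and $w_y$.

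Now let $\sigma$ be a winning strategy. Fix a permutation $\pi$ of $[m]$ and elements $y_1,\dots,y_m\in\mathcal Y$. In round $i$, let Adam choose $p_{\pi(i)}$ and $a_i$, and use (W2) for $y_i$. Since $\sigma$ is winning, all $m$ rounds are regular.

We show by induction on $i$ that block $i$ stores $(\pi(i),y_i)$. If it does not, then after round $i$ no block stores a pair with first component $\pi(i)$. Adam could then move from $b_i$ to $q_{\pi(i)}$. Eve would lose the test because $p_{\pi(i)}$ is visited, and she would lose after any other move by (R).

We have obtained $m!\,|\mathcal Y|^m$ histories ending at the last vertex of $b_m$. Suppose that two of them, given by $(\pi,y_1,\dots,y_m)$ and $(\pi',y'_1,\dots,y'_m)$, have the same memory state. Choose $i$ with $(\pi(i),y_i)\ne(\pi'(i),y'_i)$, and let Adam move to $q_{\pi(i)}$ in both plays. In the first play, (R) forces $\sigma$ to move to $u_i$ and $w_{y_i}$. It makes the same moves in the second play, where it loses by (R). ∎

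### 4.3 Lasso semantics

**Theorem 6.** *For every fixed $k\ge2$,*
$$2^{\,n-O(n\log\log n/\log n)}\le\mathrm{mem}^{\mathrm{lasso}}_k(n)\le2^{n-2}.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, let $g\ge1$, $K=\binom{2g}{g}$ and $m\le K^{k-1}$. Assign to the elements $t\in[m]$ distinct *codes* $(C_1(t),\dots,C_{k-1}(t))$, where each $C_r(t)$ is a $g$-element subset of $[2g]$. Let $\mathcal Y$ consist of the $(g+1)$-element subsets of $[2g+1]$, so that $K\le|\mathcal Y|\le2K$.

*Blocks.* Block $i$ consists of *cells* $x^i_{r,j}$ in layers $r=0,\dots,k-1$. The index $j$ ranges over $[2g+1]$ in layer $0$ and over $[2g]$ in the other layers. Layer $r$ has level $r$. Adam owns layer $k-1$, and Eve owns the other layers. The edges are:

* from $a_i$ to every cell of layer $0$;
* from every cell of layer $r$ to every cell of layer $r+1$ modulo $k$;
* from every cell of layer $0$ to $b_i$, which has entry level $1$;
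* from every cell of Eve to a test $D^\exists_i$ with entry level $1$;
* from every cell of Adam to a test $D^\forall_i$ and to $s$.

The block stores $(t,y)$ if the indices of its visited cells form the set $y$ in layer $0$ and the set $C_r(t)$ in each layer $r\ge1$.

*Reading gadget.* Call a position $(r,j)$ *critical* for $(t,y)$ in the following three cases:

* $r=0$ and $j\in y$;
* $1\le r\le k-2$ and $j\in C_r(t)$;
* $r=k-1$ and $j\notin C_{k-1}(t)$.

Let $Q_{0,j}$ consist of the nodes $w_y$ for which $(0,j)$ is not critical. For $r\ge1$, let $Q_{r,j}$ consist of the nodes $q_t$ for which $(r,j)$ is not critical.

For every position $(r,j)$, each $w_y$ has an edge to a node $c_{r,j}$ of Eve. This node has edges to $T_\exists(Q_{r,j})$ and to a *reader* node $\rho_{r,j}$. The reader has edges to $x^i_{r,j}$ for all $i$.

For $r\le k-2$, the reader belongs to Adam and has exit level $-1$. For $r=k-1$, it belongs to Eve and has exit level $-2$. Let $R_\forall$ and $R_\exists$ be the sets of readers of Adam and of Eve. Finally, put
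$$D^\exists_i=T_\exists\big(\{u_{i'}:i'\ne i\}\cup R_\exists\big),\qquad D^\forall_i=T_\forall\big(\{u_{i'}:i'\ne i\}\cup R_\forall\big).$$

*Properties (W1) and (W2).* During a round, all moves between cells are on schedule. By (F2), a player who repeats a cell loses, since Adam moves to level $0$ and Eve moves to the other levels. Adam's stop edges lose by (F1). Adam loses in $D^\forall_i$ by Lemma 4. Eve loses in $D^\exists_i$, either by entering it off schedule or by Lemma 4.

For (W1), Eve chooses the cells given by the code of $t$, and leaves for $b_i$ after Adam's $(g+1)$-st choice. For (W2), Adam chooses the cells of $y$ first, and then arbitrary unvisited cells. He never runs out, because layer $0$ has one more cell than layer $k-1$.

*Property (R).* Call $(r,j)$ *correct* in block $i$ if $r\le k-2$ and $x^i_{r,j}$ is visited, or if $r=k-1$ and $x^i_{r,j}$ is unvisited. After a regular round there is a $z$ such that the block has $z+1$ visited cells in layer $0$ and $z$ in every other layer.

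If all positions critical for $(t,y)$ are correct, then the block has been used, layer $0$ gives $z\ge g$, and layer $k-1$ gives $z\le g$. Hence a block stores $(t,y)$ if and only if all these positions are correct.

After $q_t,u_i,w_y$, Eve wins $T_\exists(Q_{r,j})$ exactly when $(r,j)$ is not critical for $(t,y)$. Property (R) therefore follows from the next claim.

**Claim 7.** *After $q_t,u_i,w_y,c_{r,j}$, Eve wins from $\rho_{r,j}$ if and only if $(r,j)$ is correct in block $i$.*

*Proof of claim.* *Case $r\le k-2$.* Adam chooses a cell $x^{i'}_{r,j}$, which is reached at time $0$. If it is visited, Eve wins. If it is unvisited and $i'\ne i$, she enters $D^\exists_{i'}$ on schedule and wins, because $u_i$ is visited. It remains to show that Adam wins if $i'=i$ and the cell is unvisited. Eve then has three kinds of move.

* She may enter $D^\exists_i$. She loses there, either because she is off schedule or because none of the tested nodes is visited.
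* If $r=0$, she may enter $b_i$ at time $1$. If $b_i$ is visited, she loses immediately. Otherwise Adam continues to $F$ and wins, because $q_t$ is visited.
* She may advance through the layers. The cells are reached at times $1,\dots,k-1-r$, so a repetition loses for her.

Thus we may assume that the token reaches an unvisited cell of layer $k-1$ at time $k-1-r$. If $r>0$, Adam stops and wins by (F1). If $r=0$, he enters $D^\forall_i$ on schedule and wins, because $\rho_{0,j}\in R_\forall$ is visited.

*Case $r=k-1$.* Eve chooses a cell $x^{i'}_{k-1,j}$, which is reached at time $-1$. If it is visited, she loses. If it is unvisited and $i'\ne i$, Adam wins in $D^\forall_{i'}$, because $u_i$ is visited.

Suppose that $i'=i$ and the cell is unvisited. Adam loses by stopping, by repeating a cell of layer $0$, or by entering $D^\forall_i$. If he moves to an unvisited cell of layer $0$, Eve enters $D^\exists_i$ on schedule. She wins there, because $\rho_{k-1,j}\in R_\exists$ is visited. ∎

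*Size.* The arena has $m(2gk+O(1))+O(K)$ vertices. Given a large $n$, take the least $g$ for which the arena with $m=K^{k-1}$ has more than $n$ vertices. Then take the largest $m$ for which it has at most $n$ vertices.

Increasing $g$ by one multiplies $K$ by less than $4$, so $n=\Theta(gK^{k-1})$. It follows that $g=\Theta(\log n)$, $m=\Theta(K^{k-1})$ and $n=m(2gk+O(1))$. Since $K\ge2^{2g}/(2g+1)$, the logarithm of the bound in Lemma 5 is at least
$$m(\log m-2+\log K)=m\big(2gk-O(\log g)\big)=n-O\!\left(\frac{n\log\log n}{\log n}\right).\qquad∎$$

### 4.4 Loop semantics

In loop semantics the order of the visits matters. The key observation is that Eve can traverse a complete digraph on $k-2$ vertices in any order, but cannot close a winning loop inside it.

**Theorem 8.** *For every fixed $k\ge4$,*
$$\mathrm{mem}^{\mathrm{loop}}_k(n)\ge\gamma_k^{\,n-O(n/\log n)},$$
*where $\gamma_k=((k-2)!)^{1/(k+2\lambda)}$ and $\lambda=\lceil\log(k-2)\rceil$.*

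*Proof.* Let $P=(k-2)!$, $L\ge1$ and $m\le P^L$. Assign to the elements $t\in[m]$ distinct codes, each an $L$-tuple of orderings of $\{0,\dots,k-3\}$. Let $\mathcal Y$ be a singleton. We write $w$ for the only node $w_y$, and say that a block stores $t$ rather than $(t,y)$.

*Blocks.* Block $i$ is a chain of $L$ *rooms*. Each room consists of:

* a *door* of level $0$, owned by Eve;
* $k-2$ cells named $0,\dots,k-3$, owned by Eve and without levels;
* a *gate* of level $-1$, owned by Adam.

There are edges from the door to every cell, between any two distinct cells, and from every cell to the gate. The gate has a stop edge and an edge to the next door, or to $b_i$ in the last room. The node $a_i$ has an edge to the first door.

A loop inside a room has length at most $k-2$, so it loses for Eve. If she leaves the door on schedule and visits $z$ cells, the gate is reached at time $z+1$. This is on schedule only for $z=k-2$, and otherwise Adam wins by stopping.

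In a regular round, Eve therefore chooses an ordering of the cells of each room, and the $z$-th cell is visited at time $z$. The block stores $t$ if these orderings form the code of $t$. Properties (W1) and (W2) follow.

*Reading gadget.* A *fact* is a tuple $f=(l,z,\beta,\varepsilon)\in[L]\times[k-2]\times[\lambda]\times\{0,1\}$. It *holds* for a tuple of orderings if the $z$-th element of the $l$-th ordering has $\beta$-th binary digit $\varepsilon$.

For every fact $f$, the node $w$ has an edge to a node $c_f$ of Eve. From $c_f$ there is an edge to
$$T_\forall(\{q_t: f\text{ holds for the code of }t\})$$
and an edge to a node $c'_f$ of Adam with exit level $z-2$. The node $c'_f$ has edges to the *readers* $\rho^i_{l,\beta,\varepsilon}$ for all $i$.

The reader $\rho^i_{l,\beta,\varepsilon}$ is a single vertex of Eve without a level. It has edges to the cells of room $l$ of block $i$ whose $\beta$-th digit is $\varepsilon$. It also has edges to the first $k$ vertices of the test $D_i=T_\forall(\{u_i\})$.

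These $k$ vertices have levels $0,\dots,k-1$, and the last of them is the guard. So Eve can always enter $D_i$ on schedule, and she loses if she enters it off schedule. Hence she can win through $D_i$ exactly when $u_i$ is unvisited.

*Property (R).* Suppose that the play has continued through $q_t,u_i,w$.

Assume first that block $i$ stores $t$, and let Adam choose $f=(l,z,\beta,\varepsilon)$. If $f$ fails for the code of $t$, Eve wins the test attached to $c_f$. Otherwise she moves to $c'_f$, and Adam chooses a reader of some block $i'$, which is reached at time $z-1$. If $i'\ne i$, Eve wins through $D_{i'}$. If $i'=i$, she moves to the $z$-th visited cell of room $l$. Both arrivals at this cell occur at time $z$, so she wins.

Assume now that block $i$ does not store $t$. Adam chooses a fact $f=(l,z,\beta,\varepsilon)$ that holds for the code of $t$. If the block has been used, he chooses one that also fails for its orderings. Eve loses the test attached to $c_f$, so she moves to $c'_f$. Adam then chooses the reader of block $i$. Eve loses in $D_i$, so she moves to a cell, at time $z$. There are two cases.

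* The block has been used. Then this cell was visited at a time $z'\in[k-2]$ with $z'\ne z$. The loop has length $z-z'\ne0$ modulo $k$, and Eve loses.
* The block is unused. Then Eve loses by any repetition inside a room and by reaching any gate off schedule. Otherwise the token enters the unvisited node $b_i$ on schedule, and Adam wins in $F$.

*Size.* The arena has $m\big(L(k+2\lambda)+O(1)\big)+O(L)$ vertices. Given a large $n$, take the least $L$ for which the arena with $m=P^L$ has more than $n$ vertices. Then take the largest $m$ for which it has at most $n$ vertices.

As before, $L=\Theta(\log n)$, $m=\Theta(P^L)$ and $n=mL(k+2\lambda)+O(m)$. By Lemma 5, Eve needs at least
$$m!\ge(m/e)^m=P^{\,mL-O(m)}=\gamma_k^{\,n-O(n/\log n)}$$
memory states. ∎

**Remark 9.** As $k\to\infty$, Stirling's formula gives $\ln\gamma_k=\ln k-1-O(\log^2k/k)$, and hence $\gamma_k=k/e-O(\log^2k)$.

Moreover, $\gamma_k>2$ for all $k\ge12$. For $k=12$ this says $10!>2^{20}$. Each further increase of $k$ multiplies $(k-2)!$ by at least $11$ and $2^{k+2\lambda}$ by at most $8$. By Proposition 1, the ratio $\mathrm{mem}^{\mathrm{loop}}_k(n)/\mathrm{mem}^{\mathrm{lasso}}_k(n)$ therefore grows exponentially in $n$ for every fixed $k\ge12$.

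For small $k$, a simpler construction gives a better bound. Here Adam fills the blocks himself.

**Proposition 10.** *For every fixed $k\ge2$, $\mathrm{mem}^{\mathrm{loop}}_k(n)\ge2^{n-o(n)}$.*

*Proof.* Let $g,m\ge1$ and $L=kg$. Let $\mathcal Y$ be the set of $L$-tuples $y=(y_1,\dots,y_L)$ of $g$-element subsets of $[2g]$. For $i\in[m]$, block $i$ has cells $x^i_{l,j}$ with $l\in[L]$ and $j\in[2g]$, all owned by Adam. Layer $l$ has level $l-1$. For $l<L$, each of its cells has edges to all cells of layer $l+1$.

For $\tau\in[mg+1]$, Eve has a node $h_\tau$ with an edge to a node $h'_\tau$ of Adam. For $\tau>1$, it also has an edge to $T_\forall(\{h_{\tau-1}\})$. The play starts at the first vertex of $h_1$. The remaining edges are:

* for $(i-1)g<\tau\le ig$, from $h'_\tau$ to the first layer of block $i$, and from its last layer to $h_{\tau+1}$;
* from the last layer of block $i$ to $T_\forall(\{u_i\})$;
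* from $h'_{mg+1}$ to each of Eve's nodes $u_1,\dots,u_m$;
* from each $u_i$ to each of Adam's nodes $w_y$, for $y\in\mathcal Y$;
* from $w_y$ to Adam's nodes $\rho_{l,j}$ with $j\in y_l$, where $\rho_{l,j}$ has exit level $l-2$;
* from $\rho_{l,j}$ to $x^i_{l,j}$ for every $i$.

All edges other than stop edges and edges leaving tests keep the play on schedule. By (F2), Eve wins whenever such an edge causes a repetition. She wins the test at $h_\tau$ exactly when Adam has skipped $h_{\tau-1}$. Adam loses $T_\forall(\{u_i\})$ while $u_i$ is unvisited.

So Adam must visit $h_1,h_2,\dots$ in order, crossing each block $g$ times. The visited cells of block $i$ then form a tuple $y^i\in\mathcal Y$, and he can choose $y^1,\dots,y^m$ arbitrarily.

Suppose that he moves to $u_i$ and Eve answers $w_y$. If $y=y^i$, his move from a reader either repeats a cell or enters a block $i'\ne i$. From there he can reach only a repetition or the test $T_\forall(\{u_{i'}\})$, so Eve wins. If $y\ne y^i$, he can enter an unvisited cell of block $i$. He then follows unvisited cells to the last layer and wins in $T_\forall(\{u_i\})$.

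Thus Eve wins, and she must answer $u_i$ with $w_{y^i}$. Different choices of $(y^1,\dots,y^m)$ therefore need different memory states at the last vertex of $h'_{mg+1}$.

The arena has $m(2gL+O(g))+O(gL+|\mathcal Y|)$ vertices. Take the largest $g$ with $2^{2gL}\le\sqrt n$, and then the largest $m$ giving at most $n$ vertices. Then $g\to\infty$, and
$$\log|\mathcal Y|^m\ge mL\big(2g-\log(2g+1)\big)=n-o(n).\qquad∎$$

## 5 Mean-Payoff with Unit Weights

The weights in Theorem 2 grow with $n$. The base remains $2$ when they are bounded.

**Proposition 11.** *For every sufficiently large $n$, there is a lasso mean-payoff game with $n$ vertices and weights in $\{-1,1\}$ in which every optimal strategy of Eve has at least $2^{\,n-O(n\log\log n/\log n)}$ memory states.*

*Proof.* Take the arena of Theorem 6 for $k=2$. In this arena, only the stop edges of marks and the edges leaving tests fail to lead from one level to the other.

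Give weight $-1$ to edges leaving level $0$ and weight $1$ to edges leaving level $1$. Then make the following changes inside every node:

* give weight $1$ to the path edge entering the guard, and weight $-1$ to the guard's stop edge;
* replace the edge from the guard to the mark by a path of three edges of weight $-1$;
* give weight $1$ to both edges leaving the mark.

This adds two vertices per node, so the size estimates are unchanged. Say that Eve wins a play if its sum is non-negative.

On schedule, the running sum is $1$ at a guard and $-2$ at a mark. At every other original vertex it is $0$ on level $0$ and $-1$ on level $1$. Hence the repetition of a cell, or of the first vertex of a node, has the same winner as in the mod-$2$ game. Every stop edge taken on schedule still loses for its owner.

The test $T_\forall(Q)$ leads to a mark with sum $-1$. Adam wins if the mark is visited, and otherwise Eve stops with sum $0$. The test $T_\exists(Q)$ leads to a guard with sum $0$. Eve wins if the guard is visited, and otherwise Adam stops with sum $-1$. So Lemma 4 still holds.

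For $k=2$, these are the only endings that occur in the proofs of Lemma 5 and Theorem 6. Thus Eve can guarantee a non-negative sum, and doing so requires the stated number of states. Every optimal strategy guarantees such a sum. ∎
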